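# Nonlinear Sufficient Dimension Reduction with Too Few RKHS Indices: Sharp Rates and Dimension Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric approach to nonlinear sufficient dimension reduction conditions on $q$ functions from a reproducing kernel Hilbert space (RKHS). We ask how nearly its estimating equation can be solved when $q$ is smaller than the true dimension $d$. For the polynomial kernel of degree $N$, with no restriction on the fitted link, the optimal error has exact order $N^{-1}$ for $q=1$ and $N^{-2}$ for every $2\le q<d$. The exponents do not depend on $d$ or on the number of covariates, and they are attained by indices that ignore the response. The same law holds for the Gaussian kernel with $N=\log B/\log\log B$, where $B$ is the ratio of the RKHS radius to the smoothing bandwidth. Consequently, a threshold rule selects one, two or $d$ indices according to the order of its threshold. The lower bound for one index rests on a Bernstein-type inequality that holds at many levels of a trigonometric polynomial.

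**Keywords:** reproducing kernel, semiparametric estimating equation, structural dimension, rational approximation, nonlinear dimension reduction

## 1. Introduction

Regression on many covariates becomes manageable when a few summaries carry all the information about the response. For a response $Y$ and covariates $X\in\mathbb R^p$, linear sufficient dimension reduction (SDR) seeks a $p\times q$ matrix $\beta$ with
$$F(y\mid X)=F(y\mid \beta^TX)\quad\text{for all }y, \tag{1.1}$$
where $F$ is the conditional distribution function. Methods for (1.1) include sliced inverse regression [12], minimum average variance estimation [20] and the semiparametric equations of Ma and Zhu [14].

Nonlinear SDR, developed by Wu [19] and by Lee, Li and Chiaromonte [11] among others, uses the model
$$F(y\mid X)=F(y\mid U(X)),\qquad U=(u_1,\dots,u_q),\quad u_j\in\mathcal H_R, \tag{1.2}$$
where $\mathcal H_R$ is the RKHS of a kernel $R$. Cui and Cheng [4] carried the equations of [14] over to (1.2). Their generalized semiparametric kernel sliced inverse regression (GS-KSIR) estimates conditional expectations given $U(X)$ by kernel smoothing and minimizes the norm of an estimating function. The number $q$ is supplied by the user.

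What happens if $q$ is too small? With linear indices the loss of information stays bounded away from zero, and this is what makes the dimension detectable. In [4], both the indices and the regression on them are nonparametric. A single index can therefore store the leading digits of several variables, and the smoother can read them back. We determine how far the kernel allows this to go.

Earlier results on such encodings are qualitative. Denny [5] constructed a continuous real function on $\mathbb R^p$ that is one-to-one off a null set. Kvalheim and Sontag [10] showed that topological obstructions do not prevent small average error for autoencoders whose bottleneck equals the intrinsic dimension. Closest to our criterion, Bigoni et al. [2] and Nouy and Pasco [16] study features such as polynomials with an unrestricted link. They bound the error from above through Poincaré constants of level sets, which are infinite when those sets are disconnected. In nonlinear SDR, Choi, Tang and Li [3] obtain convergence rates at the correct dimension, and Luo [13] selects the length of a nested sequence of spectral predictors. We know of no earlier rate for the best $q<d$ polynomial or Gaussian indices.

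We prove matching upper and lower bounds for every $q<d$. A second index squares the error. Further indices change only the constant until the true dimension is reached. A plot of the optimal error against $q$ thus has, asymptotically, a false elbow at $q=2$ whenever $d\ge3$.

Section 2 states the rates and their consequence for selecting the dimension. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

## 2. Underspecified Dimension in the Generalized Semiparametric Framework

Let $g$ be a bounded measurable function of $Y$ with values in a separable Hilbert space $\mathcal G$, and put $m(x)=E\{g(Y)\mid X=x\}$. For a Hilbert-valued function $a$, the estimating function of [4] is
$$\Psi(U)=E\big[\{g(Y)-E(g(Y)\mid U(X))\}\otimes\{a(X)-E(a(X)\mid U(X))\}\big]. \tag{2.1}$$
GS-KSIR takes $a=\phi$, the feature map of $R$, and $g(Y)=E\{\phi(X)\mid Y\}$. When $a=m$, the trace of (2.1) is
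$$\Delta(U)=E\|m(X)-E\{m(X)\mid U(X)\}\|^2=\inf_{G\ \mathrm{Borel}}E\|m(X)-G(U(X))\|^2. \tag{2.2}$$
If $g$ is the feature map of a characteristic kernel, then $\Delta(U)=0$ exactly when $U$ is sufficient; compare [7]. We study $\Delta$ first and return to $\Psi$ in Theorem 5.

Write $\mathcal X=[-1,1]^p$. We use the following conditions.

- **(C1)** $X$ takes values in $\mathcal X$, with a density bounded above and away from zero.
- **(C2)** $m=G_0\circ U_0$, where $U_0\in C^s(\mathbb R^p,\mathbb R^d)$ for an integer $s\ge2$ and $G_0\in C^1(\mathbb R^d,\mathcal G)$. The derivative of $m$ has rank $d\ge1$ at some point of $\mathcal X$.
- **(C3)** The smoothing kernel $K$ is a product of $q$ copies of a nonnegative Lipschitz function that is supported in $[-1,1]$ and positive at $0$.

Condition (C3) covers the Epanechnikov kernel used in [4]. Throughout, $1\le q\le p$. Positive constants $c,C$ may depend on $p$, the model and the fixed kernels, but not on $N$, $B$, $n$ or the indices. The Lebesgue measure of a set $A$ is $|A|$.

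### 2.1. Polynomial Kernels

The RKHS of $(1+x^Tx')^N$ is the space $\mathcal P_N$ of polynomials of degree at most $N$. The first lemma encodes all of $X$ in one or two of its elements.

**Lemma 1.** *There are constants $C_0,C$, depending only on $p$, with the following property. For $k\in\{1,2\}$ and all large $N$, there are $W\in\mathcal P_N^k$, with components bounded by $1$ on $\mathcal X$, and a Borel function $\varrho\ge0$ with $\int_{\mathcal X}\varrho^2\le CN^{-k}$, such that for $x,x'\in\mathcal X$,*
$$|W(x)-W(x')|\le e^{-C_0N}\quad\Longrightarrow\quad |x-x'|\le\varrho(x)+\varrho(x').$$

The second lemma shows that no encoding is better.

**Lemma 2.** *Let $q<k$ and $N\ge1$. Let $U:\mathbb R^k\to\mathbb R^q$ be polynomial of degree at most $N$, and let $\gamma:\mathbb R^q\to\mathbb R^k$ be Borel. Put $\mathcal E=\int_{[-1,1]^k}|x-\gamma(U(x))|^2dx$.*

*(i) $\mathcal E\ge c_kN^{-2}$, with $c_k>0$ depending only on $k$.*

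*(ii) If $q=1$ and $k=2$, then $\mathcal E\ge cN^{-1}$ for an absolute constant $c>0$.*

Together they determine $D_q(N)=\inf\{\Delta(U):U\in\mathcal P_N^q\}$.

**Theorem 3.** *Under (C1) and (C2), as $N\to\infty$,*
$$D_q(N)\asymp N^{-1}\ \ (q=1<d),\qquad D_q(N)\asymp N^{-2}\ \ (2\le q<d),\qquad D_q(N)=O(N^{-2s})\ \ (q\ge d). \tag{2.3}$$

The gain at $q=2$ comes from division. The link can form $u_1/u_2$, and rational functions switch between digits much faster than polynomials do. Indeed, the proof of Lemma 1 gives a single rational index of degree $N$ with error $O(N^{-2})$. Lemma 2(ii) therefore needs a property of polynomials that rational functions lack, which is supplied by Lemma 7 in the Appendix.

### 2.2. The Gaussian Kernel and the Estimating Equation

Let $R(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$ with $\sigma$ fixed. A norm bound alone has no effect on (2.2), since $\Delta(\epsilon U)=\Delta(U)$. It takes effect through the bandwidth $h$ of the Nadaraya–Watson smoother used in [4]. With $V=U/h$, the population smoother is
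$$S_Vm(x)=\frac{E\{K(V(x)-V(X))\,m(X)\}}{f_V(x)},\qquad f_V(x)=EK(V(x)-V(X)).$$
Let $\mathcal V_q(B)$ consist of the $V\in\mathcal H_R^q$ whose components have norm at most $B$. Put
$$D^R_q(B)=\inf_{V\in\mathcal V_q(B)}E\|m(X)-S_Vm(X)\|^2,\qquad \nu(B)=\frac{\log B}{\log\log B}.$$

**Theorem 4.** *Under (C1)–(C3), as $B\to\infty$, the three statements in (2.3) hold for $D_q^R(B)$ with $\nu(B)$ in place of $N$.*

The smoothed version of (2.1) is $\Psi_V=E[\{g(Y)-S_Vm(X)\}\otimes\{a(X)-S_Va(X)\}]$. Its norm obeys the same law.

**Theorem 5.** *Assume (C1)–(C3). Let $a$ be a fixed Lipschitz function, and suppose that $m=m_0+\Gamma a$ for a constant $m_0$ and a bounded linear operator $\Gamma$. Then for every $q<d$,*
$$\inf_{U\in\mathcal P_N^q}\|\Psi(U)\|\asymp N^{-\min(q,2)},\qquad \inf_{V\in\mathcal V_q(B)}\|\Psi_V\|\asymp \nu(B)^{-\min(q,2)},$$
*in both the operator norm and the Hilbert–Schmidt norm.*

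The Gaussian feature map is Lipschitz. For $a=\phi$, the condition on $m$ is the usual requirement of a bounded regression operator; see [3, Lemma 2.3].

### 2.3. Selection Theorem and Algorithm

Given i.i.d. observations $(X_i,Y_i)$, $i\le n$, a radius $B_n$ and a threshold $\tau_n>0$, consider the following rule.

1. For $V\in\mathcal V_q(B_n)$, form
$$\widehat S_V(X_i)=\frac{\sum_jK(V(X_i)-V(X_j))\,g(Y_j)}{\sum_jK(V(X_i)-V(X_j))}.$$
2. For each $q\le p$, set $\widehat L_q=\inf_{V\in\mathcal V_q(B_n)}n^{-1}\sum_i\|g(Y_i)-\widehat S_V(X_i)\|^2$.
3. Report $\widehat q=\min\{q:\widehat L_q\le\widehat L_p+\tau_n\}$.

**Theorem 6.** *Assume (C1)–(C3). Let $B_n\to\infty$ with $B_n\le n^\kappa$ for some $\kappa<1/\{(p+1)(p+2)\}$, and put $\nu_n=\nu(B_n)$. With probability tending to one,*

*(i) $\widehat q=1$ if $\tau_n\gg\nu_n^{-1}$;*

*(ii) $\widehat q=\min(2,d)$ if $\nu_n^{-2}\ll\tau_n\ll\nu_n^{-1}$;*

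*(iii) $\widehat q=d$ if $\nu_n^{-2s}\ll\tau_n\ll\nu_n^{-2}$.*

Since $s\ge2$, the choice $\tau_n=\nu_n^{-3}$ is always consistent. A threshold of larger order than $\nu_n^{-2}$ fails for every model with $d\ge3$.

## 3. Examples

**Case 1.** Let $Y=U_0(X)+\epsilon\in\mathbb R^d$, where $\epsilon$ is bounded, centred and independent of $X$, and take $g(Y)=Y$. Condition (C2) holds if $U_0$ is smooth and has rank $d$ somewhere. For $d=10$, the best nine polynomial indices improve by only a constant factor on the fixed pair of Lemma 1, which does not depend on $Y$.

**Case 2.** This example has a scalar response and satisfies (1.2) exactly for the Gaussian kernel. Let $X$ be uniform on $\mathcal X$, and put $u_j(x)=(2d)^{-1}x_je^{-|x|^2/(2\sigma^2)}\in\mathcal H_R$ for $j\le d$. Given $X=x$, let $Y$ have density $1+\sum_ju_j(x)\cos(\pi jy)$ on $[0,1]$. Then $Y$ is marginally uniform. With $b_j=E\{u_j(X)\phi(X)\}$, the GS-KSIR choices give
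$$g(y)=E\phi(X)+\sum_jb_j\cos(\pi jy),\qquad m(x)=E\phi(X)+\tfrac12\sum_jb_j\langle u_j,\phi(x)\rangle .$$
The $b_j$ are linearly independent, because $\langle b_j,u_k\rangle=E(u_ju_k)=c\,\delta_{jk}$. Hence $m$ has rank $d$ at the origin and Theorem 5 applies. The optimal GS-KSIR residual tends to zero for every $q<d$, at the exact rate $(\log\log B/\log B)^{\min(q,2)}$.

## 4. Conclusion

A small residual in the semiparametric estimating equation does not show that enough indices have been used. For polynomial and Gaussian kernels, the optimal residual below the true dimension has exactly two orders, one for a single index and one for all larger numbers. The true dimension can still be recovered with a threshold below the second order.

The results are asymptotic, with $p$ and $\sigma$ fixed, and they concern global minima. We give no efficient method for computing those minima and report no numerical experiments. The leading constants, and the rates for kernels of finite smoothness, are not determined here.

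## References

[1] T. Bagby, L. Bos and N. Levenberg. Multivariate simultaneous approximation. *Constr. Approx.* 18:569–577, 2002.

[2] D. Bigoni, Y. Marzouk, C. Prieur and O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. arXiv:2102.10351.

[3] C. F. Choi, Y. Tang and B. Li. On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

[4] W. Cui and H. Cheng. An RKHS-based semiparametric approach to nonlinear sufficient dimension reduction. arXiv:2101.01535.

[5] J. L. Denny. A continuous real-valued function on $E^n$ almost everywhere 1-1. *Fund. Math.* 55:95–99, 1964.

[6] L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8:231–239, 1980.

[7] K. Fukumizu, F. R. Bach and M. I. Jordan. Kernel dimension reduction in regression. *Ann. Statist.* 37:1871–1905, 2009.

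[8] L. Grafakos. *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114:953–956, 1957.

[10] M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? arXiv:2310.02250.

[11] K.-Y. Lee, B. Li and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.* 41:221–249, 2013.

[12] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86:316–327, 1991.

[13] W. Luo. Supervised Laplacian embedding: bridging dimensionality reduction and sufficient dimension reduction. arXiv:2611.39253.

[14] Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107:168–179, 2012.

[15] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11:11–14, 1964.

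[16] A. Nouy and A. Pasco. Surrogate to Poincaré inequalities on manifolds for dimension reduction in nonlinear feature spaces. arXiv:2505.01807.

[17] L. Silvestre. Hölder estimates for solutions of integro-differential equations like the fractional Laplace. *Indiana Univ. Math. J.* 55:1155–1174, 2006.

[18] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52:4635–4643, 2006.

[19] H.-M. Wu. Kernel sliced inverse regression with applications to classification. *J. Comput. Graph. Statist.* 17:590–610, 2008.

[20] Y. Xia, H. Tong, W. K. Li and L.-X. Zhu. An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64:363–410, 2002.

## Appendix

### A.1. Proof of Lemma 1

We interleave digits with separated weights, in the spirit of Kolmogorov's inner functions [9].

**Step 1: the code.** Let $T_k$ be the Chebyshev polynomial of degree $k$. Put $t_{ij}(x)=T_{2^j}(x_i)$ and $\lambda=2\cdot4^p$. Given an integer $J$ and functions $f_j:[-1,1]\to[-1,1]$, define
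$$w(x)=\sum_{j=0}^J\sum_{i=1}^p4^{-pj-i}f_j(t_{ij}(x)),\qquad\text{so that } |w|\le1/3\text{ on }\mathcal X .$$
For $0\le\ell\le J$, call $x$ *$\ell$-clear* if for all $i\le p$ and $j\le\ell$,
$$t_{ij}(x)\ne0\quad\text{and}\quad |f_j(t_{ij}(x))-\operatorname{sgn}t_{ij}(x)|\le\lambda^{-(\ell-j+1)}. \tag{A.1}$$
This property is inherited by smaller $\ell$. Let $\ell(x)$ be the largest $\ell$ for which it holds, or $-1$ if there is none. Put $\varrho(x)=\pi\sqrt p\,2^{-\ell(x)-1}$.

Suppose $x$ is $\ell$-clear, and let $M=p(\ell+1)$. The errors in (A.1) contribute at most $4^{-M}/3$ to $w(x)$, and so do the terms with $j>\ell$. Hence $w(x)$ is within $\frac234^{-M}$ of
$$\sum_{j\le\ell}\sum_i4^{-pj-i}\operatorname{sgn}t_{ij}(x).$$
Different sign patterns give sums at least $2\cdot4^{-M}$ apart. Two $\ell$-clear points whose values of $w$ differ by at most $\frac124^{-M}$ therefore have the same signs up to level $\ell$. The signs of $\cos2^j\theta$, $j\le\ell$, confine $\theta\in[0,\pi]$ to an interval of length $\pi2^{-\ell-1}$. Taking $\ell=\min\{\ell(x),\ell(x')\}$ gives
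$$|w(x)-w(x')|\le\tfrac124^{-p(J+1)}\quad\Longrightarrow\quad|x-x'|\le\max\{\varrho(x),\varrho(x')\}. \tag{A.2}$$
For $\ell=-1$ this holds because $\mathcal X$ has diameter $2\sqrt p$.

Let $F_\ell$ be the set of points that are not $\ell$-clear. Then
$$\int_{\mathcal X}\varrho^2\le C4^{-J}+C\sum_{\ell=0}^J4^{-\ell}|F_\ell|. \tag{A.3}$$
To bound $|F_\ell|$ we use $|\{t\in[-1,1]:|T_k(t)|\le\delta\}|\le\pi\delta$, which follows by substituting $t=\cos\theta$.

**Step 2: one index.** Put $D=2^{J-j}$, and use the Jackson-type kernel
$$k_j(t)=\{T_{2D+1}(t)/t\}^{4p+4},\qquad f_j(t)=\int_0^tk_j\Big/\int_0^1k_j.$$
Since $|T_{2D+1}(t)|=|\sin((2D+1)\arcsin t)|$, we have $k_j(t)\le t^{-4p-4}$ and $\int_0^1k_j\ge cD^{4p+3}$. Thus $|f_j|\le1$ and
$$|f_j(t)-\operatorname{sgn}t|\le C(D|t|)^{-4p-3}.$$
As $\lambda^{1/(4p+3)}\le\sqrt2$, condition (A.1) can fail only where $|t_{ij}|\le C2^{j-J}2^{(\ell-j)/2}$. Summing over $i$ and $j\le\ell$ gives $|F_\ell|\le C2^{\ell-J}$. By (A.3), $\int\varrho^2\le C2^{-J}$.

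The polynomial $w$ has degree at most $C2^J$. Choose $2^J\asymp N$ so that this is at most $N$, and take $W=w$. The claim follows from (A.2).

**Step 3: two indices.** We use Newman's approximation of the sign function [15]. With $n_j=J-j+1$, put
$$P_j(t)=\prod_{k=0}^{3n_j}(t+2^{-k})^{2(p+1)n_j},\qquad f_j(t)=\frac{P_j(t)-P_j(-t)}{P_j(t)+P_j(-t)}.$$
The function $f_j$ is odd and $|f_j|\le1$. For $8^{-n_j}\le t\le1$, every ratio $|t-2^{-k}|/(t+2^{-k})$ is at most $1$, and one of them is at most $1/3$. Hence
$$|f_j(t)-1|\le2\cdot9^{-(p+1)n_j}\le\lambda^{-n_j}.$$
So (A.1) can fail only where $|t_{ij}|<8^{-n_j}$. This gives $|F_\ell|\le C8^{\ell-J}$, and (A.3) gives $\int\varrho^2\le C4^{-J}$.

Let $Q$ be $\prod_{i,j}\{P_j(t_{ij})+P_j(-t_{ij})\}$ divided by its maximum on $\mathcal X$, and take $W=(wQ,Q)$. Both components are polynomials of degree at most $C\sum_j2^jn_j^2\le C2^J$. Each factor of the product lies between $2^{-Cn_j^3}$ and $2^{Cn_j^2}$ on $\mathcal X$, so $e^{-C2^J}\le Q\le1$ there. Finally,
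$$Q(x)\,|w(x)-w(x')|\le2|W(x)-W(x')|.$$
Choose $2^J\asymp N$ as before and $C_0$ large. Then (A.2) proves the claim. ∎

### A.2. Proof of Lemma 2(i)

We may assume $\mathcal E<\infty$. Smooth functions are dense in $L^2$ of the image under $U$ of Lebesgue measure on the cube, so we may also assume that $\gamma$ is smooth.

Let $r\le q$ be the maximal rank of $DU$. Choose $r$ rows of $DU$ forming a matrix $A$ with $\det(AA^T)\not\equiv0$, and put
$$M=I-A^T(AA^T)^{-1}A,$$
with $M=I$ if $r=0$. Almost everywhere, $M$ is the orthogonal projection onto $\ker DU$. In particular $|M_{ij}|\le1$, $M_{ii}\ge0$ and $\operatorname{tr}M\ge1$.

On almost every line parallel to an axis, $M_{ij}$ agrees off a finite set with a bounded rational function of degree at most $2kN$. Such a function is constant or takes each value at most $2kN$ times. Its total variation is therefore at most $4kN$.

Let $e(x)=x-\gamma(U(x))$. Then $(De)M=M$ almost everywhere. If $\tilde e_i$ denotes $e_i$ truncated to $[-t,t]$, it follows that
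$$\sum_jM_{ji}\,\partial_j\tilde e_i=M_{ii}1_{\{|e_i|<t\}}\quad\text{a.e.}$$
Sum over $i$ and integrate by parts along each coordinate line of the cube. This gives
$$|\{x\in[-1,1]^k:|e(x)|<t\}|\le\sum_{i,j}\int M_{ji}\,\partial_j\tilde e_i\le k^22^{k-1}(4kN+2)\,t.$$
For $t=1/\{k^2(4kN+2)\}$, we obtain $|e|\ge t$ on at least half of the cube. ∎

### A.3. A Bernstein Inequality at Many Levels

Bernstein's inequality bounds $|T'|$ by $N\max|T|$. We need to replace the maximum by the value of $|T|$ at the point itself, even where that value is exponentially smaller.

**Lemma 7.** *For each $\alpha\in(0,1)$ there are $c_1,C_1>0$ with the following property. Let $T$ be a real trigonometric polynomial of degree at most $N$, with $\max|T|=e^A>1$ and $|T|\le1$ on a proportion at least $\alpha$ of a period. Then*
$$S=\{z>0:\ |T(\theta)|=e^z\text{ and }|T'(\theta)|\le C_1Ne^z\text{ for some }\theta\}\subset(0,A]$$
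*has measure at least $c_1A$.*

**Proof.** Write
$$\Lambda F(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{F(x)-F(t)}{(x-t)^2}\,dt,\qquad H\rho(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\rho(t)}{x-t}\,dt.$$
We use three classical facts [8, Chapter 5]. For real bounded $\rho$ with compact support, $\int\rho H\rho=0$. For such $\rho$, Cotlar's identity states that $(H\rho)^2-\rho^2=2H(\rho H\rho)$. For $f\in L^1$, Kolmogorov's inequality states that $|\{|Hf|>t\}|\le C\|f\|_1/t$.

Let $\psi=\log|T|$, regarded as a periodic function on $\mathbb R$. By factorization, $\psi$ is a constant plus at most $2N$ terms $\log|1-\zeta e^{i\theta}|$ with $|\zeta|\le1$. Since $\Lambda e^{ik\theta}=|k|e^{ik\theta}$, expanding the logarithm gives
$$\Lambda\log|1-\zeta e^{i\theta}|=\frac12-\frac{1-|\zeta|^2}{2|1-\zeta e^{i\theta}|^2}\le\frac12 .$$
For $|\zeta|=1$ this follows by a limit, away from the singularity. Therefore
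$$\Lambda\psi(x)\le N\quad\text{whenever }T(x)\ne0. \tag{A.4}$$

**Step 1: an interval on which $\psi$ stays below its maximum.** We use a barrier argument of the kind in [17]. Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put
$$\delta=\frac{\alpha A}{27\pi N},\qquad \eta=\min\Big\{\frac12,\ \frac{\alpha}{27\pi\|\Lambda\chi\|_\infty}\Big\}.$$
By averaging and translating, we may assume that $E=\{\psi\le0\}\cap[-\delta,\delta]$ has measure at least $2\alpha\delta$.

Suppose that $F=\psi+\eta A\chi(\cdot/\delta)$ exceeds $A$ somewhere. Then it attains its maximum at some $x\in[-2\delta,2\delta]$, and $T(x)\ne0$. Since $F\le A/2$ on $E$,
$$\Lambda F(x)\ge\frac1\pi\cdot2\alpha\delta\cdot\frac{A/2}{9\delta^2}=3N.$$
But (A.4) gives $\Lambda F(x)\le N+\eta A\|\Lambda\chi\|_\infty/\delta\le2N$, a contradiction. Hence $\psi\le A_0:=(1-\eta)A$ on $[-\delta,\delta]$.

**Step 2: the running maximum.** Put $\bar\psi(x)=A_0$ for $x\le0$, and $\bar\psi(x)=\max\{A_0,\max_{[0,x]}\psi\}$ for $x>0$. This function is Lipschitz and nondecreasing, and it equals $A$ on $[2\pi,\infty)$. Its derivative $\rho\ge0$ has compact support and integral $\eta A$.

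There are finitely many open intervals in $(\delta,2\pi)$ on which $\bar\psi=\psi$, and $\rho=0$ almost everywhere outside them. Let $x$ lie in one of these intervals. By Step 1, the function $\bar\psi+\eta A1_{(-\infty,-\delta)}$ dominates $\psi$ on $\mathbb R$, and the two agree near $x$. By (A.4), its image under $\Lambda$ is at most $N$ at $x$. Integration by parts gives $\Lambda\bar\psi(x)=H\rho(x)$. Thus
$$H\rho(x)\le N+\frac{\eta A}{\pi(x+\delta)}\le N_1:=\Big(1+\frac{27\eta}{2\alpha}\Big)N.$$

**Step 3: half of the rise is slow.** Put $f=\rho H\rho$. We have shown that $f\le N_1\rho$ almost everywhere. Since $\int f=0$, we get $\|f\|_1\le2N_1\eta A$. Cotlar's identity gives
$$\rho^2\le|(H\rho+i\rho)^2|\le2|Hf|+2|f|.$$
The inequalities of Kolmogorov and Markov now yield $|\{\rho>t\}|\le C_2N_1\eta A/t^2$, with $C_2$ absolute. Integrating this tail bound gives
$$\int_{\{\rho>t\}}\rho\le2C_2N_1\eta A/t.$$
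Take $t=4C_2N_1=:C_1N$. Within the intervals of Step 2, the set where $\rho\le t$ is then mapped by $\bar\psi$ onto a set of measure at least $\eta A/2$. There $\bar\psi=\log|T|$ and $\rho=T'/T$, so this image lies in $S$. ∎

### A.4. Proof of Lemma 2(ii)

Write $u$ for the index. The constant case is immediate, so assume $u$ is nonconstant. Invertible affine changes of $u$ can be absorbed into $\gamma$.

**Step 1: a family of circles.** Let $o_1=(-\frac14,0)$, $o_2=(\frac14,0)$ and $I=[\frac12,\frac34]$. Circles with these centres and radii in $I$ lie in the square. Each $(r_1,r_2)\in I^2$ determines one point of the upper half-plane at distances $r_1,r_2$ from $o_1,o_2$. We thereby regard $u$ as a function on $I^2$, equipped with the uniform probability. Its law $\mu$ has no atoms, because the level sets of $u$ are null.

Normalize $u$ so that $[-1,1]$ is a shortest interval of $\mu$-mass $1/4$. Every interval of length $2$ then has mass at most $1/4$. Hence $\{|u|\le1\}$ has probability $1/4$, and $\{|u|\ge3\}$ has probability at least $1/4$.

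Call the sets $r_1=\text{const}$ rows and the sets $r_2=\text{const}$ columns. At least $1/8$ of the rows have $|u|\le1$ on at least $1/8$ of their length. There are two cases.

- If at least half of these rows contain a point with $|u|\ge2$, we use those rows.
- Otherwise $|u|<2$ throughout at least $1/16$ of all rows. Then every column has $|u/2|\le1$ on at least $1/16$ of its length, and at least $1/4$ of the columns contain a point with $|u/2|\ge3/2$. We use those columns and replace $u$ by $u/2$.

Along a circle about one centre, the distance to the other centre is a $1$-Lipschitz function of the angle. In both cases we therefore obtain a centre $o$ and a set $Z\subset I$ with $|Z|\ge1/64$ and the following property. For $r\in Z$, the trigonometric polynomial $T^{(r)}(\theta)=u(o+r(\cos\theta,\sin\theta))$ satisfies
$$|\{\theta\in[0,2\pi):|T^{(r)}(\theta)|\le1\}|\ge1/64,\qquad A(r):=\log\max|T^{(r)}|\ge\log(3/2).$$

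**Step 2: many circles share a level.** Let $S_r$ be the set given by Lemma 7 for $T^{(r)}$, with $\alpha=1/(128\pi)$. For $r\in Z$,
$$\int_{S_r}\frac{dz}{1+z}\ge\frac{c_1A(r)}{1+A(r)}\ge c .$$
The relation $z\in S_r$ defines a closed subset of $I\times(0,\infty)$. Put $Z_z=\{r\in Z:z\in S_r\}$. Fubini's theorem and Hölder's inequality give
$$c\le\int_0^\infty\frac{|Z_z|}{1+z}\,dz\le\Big(\int_0^\infty|Z_z|^3dz\Big)^{1/3}\Big(\int_0^\infty\frac{dz}{(1+z)^{3/2}}\Big)^{2/3}.$$
Therefore
$$\int_0^\infty|Z_z|^3dz\ge c. \tag{A.5}$$

**Step 3: a shared level causes error.** Put $\beta(r,z)=\min_\pm\big|r-|\gamma(\pm e^z)-o|\big|$. If $|x-o|=r$ and $|u(x)|=e^z$, then $|x-\gamma(u(x))|\ge\beta(r,z)$. Since $|\{r:\beta(r,z)\le t\}|\le4t$, we have
$$\int_{Z_z}\beta(r,z)^2dr\ge|Z_z|^3/48.$$
Each $z\in S_r$ is a value of $\log|T^{(r)}|$ at a point where its derivative has modulus at most $C_1N$. Polar coordinates and the one-dimensional area formula now give
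$$\mathcal E\ge\frac1{2C_1N}\int_Z\int_{S_r}\beta(r,z)^2\,dz\,dr\ge\frac1{96\,C_1N}\int_0^\infty|Z_z|^3dz .$$
By (A.5), $\mathcal E\ge c/N$. ∎

### A.5. Proof of Theorem 3

**Upper bounds.** Let $r_q(N)$ denote the relevant rate in (2.3). We claim that there are $W\in\mathcal P_N^q$, with components bounded by $1$ on $\mathcal X$, and a function $\varrho\ge0$ with $E\varrho(X)^2\le Cr_q(N)$, such that
$$|W(x)-W(x')|\le e^{-C_0N}\quad\Longrightarrow\quad\|m(x)-m(x')\|\le\varrho(x)+\varrho(x'). \tag{A.6}$$
For $q<d$ this follows from Lemma 1, because $m$ is Lipschitz on $\mathcal X$. Unused components are set to zero. In this case the same $W$ serves every Lipschitz function.

For $q\ge d$, Jackson's theorem [1] gives a polynomial map of degree at most $N$ within $CN^{-s}$ of $U_0$, uniformly on $\mathcal X$. Divide it by a constant, add zero components, and take $\varrho=CN^{-s}$.

Let $X'$ be a conditionally independent copy of $X$ given $W(X)$. By (A.6),
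$$\Delta(W)=\tfrac12E\|m(X)-m(X')\|^2\le2E\varrho(X)^2\le Cr_q(N).$$

**Lower bounds.** Let $k=q+1\le d$. By continuity, $m$ has rank $d$ at an interior point $x_0$. After reordering coordinates, write $x=(y,z)$ with $y\in\mathbb R^k$, and choose a bounded linear map $L:\mathcal G\to\mathbb R^k$ with $D_y(Lm)(x_0)=I$.

On a small cube about $x_0$ we have $\|D_y(Lm)-I\|\le1/2$. For each $z$, the map $y\mapsto Lm(y,z)$ thus has a $2$-Lipschitz inverse on its image. By Kirszbraun's theorem this inverse has a $2$-Lipschitz extension $\iota_z$ to $\mathbb R^k$. For any Borel $G:\mathbb R^q\to\mathbb R^k$,
$$|y-\iota_z(G(U(y,z)))|\le2|Lm(y,z)-G(U(y,z))|.$$
Rescale each slice, apply Lemma 2, and integrate over $z$. With (C1), this gives
$$E|Lm(X)-G(U(X))|^2\ge cN^{-\min(q,2)}\qquad\text{for all }U\in\mathcal P_N^q. \tag{A.7}$$
Since $L$ is bounded, the lower bounds in (2.3) follow. ∎

### A.6. Proofs of Theorems 4 and 5

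By [18], $\mathcal H_R$ consists of the functions
$$u(x)=e^{-|x|^2/(2\sigma^2)}\sum_\alpha c_\alpha x^\alpha\qquad\text{with}\qquad \|u\|^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}c_\alpha^2<\infty. \tag{A.8}$$
We also use $\nu(B)\log\nu(B)\sim\log B$.

**Upper bounds in Theorem 4.** Let $P\in\mathcal P_N$ be bounded by $1$ on $\mathcal X$. Expanding it in products of Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^N$. Put
$$\tilde P(x)=P(x)\,e^{-|x|^2/(2\sigma^2)}\sum_{j\le N}\frac{(|x|^2/(2\sigma^2))^j}{j!}.$$
Then $|\tilde P-P|\le C^N/N!$ on $\mathcal X$, and (A.8) gives $\|\tilde P\|\le C^N\sqrt{(3N)!}$.

Apply this to the components of $W$ in (A.6), and set $V=2\sqrt q\,e^{C_0N}\tilde W$. If $N=\lfloor c\nu(B)\rfloor$ with $c$ small, then $V\in\mathcal V_q(B)$ for large $B$. Let
$$\omega(x,x')=K(V(x)-V(x'))/f_V(x).$$
For large $N$, the hypothesis of (A.6) holds whenever $\omega(x,x')>0$. Jensen's inequality gives
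$$\|m(x)-S_Vm(x)\|^2\le2\varrho(x)^2+2E\{\omega(x,X)\varrho(X)^2\}.$$

It remains to show that $E\omega(X,x')\le C$ for all $x'$, which is the covering argument of [6]. Cover $V(x')+[-1,1]^q$ by a bounded number of cubes $Q_j$, so small that $K\ge K(0)/2$ on $Q_j-Q_j$. If $V(x)\in Q_j$, then $f_V(x)\ge\frac12K(0)\Pr\{V(X)\in Q_j\}$. Each cube therefore contributes at most $2\|K\|_\infty/K(0)$ to $E\omega(X,x')$. Integrating over $x$ yields $D_q^R(B)\le Cr_q(N)$.

**Lower bounds in Theorem 4.** Let $V\in\mathcal V_q(B)$. By the reproducing property, $V$ is $CB$-Lipschitz. Conditions (C1) and (C3) then give
$$f_V(x)\ge cB^{-p}\qquad(x\in\mathcal X). \tag{A.9}$$

By (A.8) and the Cauchy–Schwarz inequality, each $u\in\mathcal H_R$ extends to an entire function with $|u(z)|\le\|u\|e^{|z|^2/\sigma^2}$. Apply Cauchy's estimates to $\zeta\mapsto u(\zeta x)$ on $|\zeta|=\sqrt N$. For $N\ge4$, they show that the Taylor polynomial of degree $N$ is within $\|u\|e^{pN/\sigma^2}N^{-N/2}$ of $u$ on $\mathcal X$. With $N=\lceil C\nu(B)\rceil$ and $C$ large, there is thus $U\in\mathcal P_N^q$ with $|V-U|\le B^{-p-2}$ on $\mathcal X$.

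The numerators of $S_Vm$ and $S_Um$ differ by at most $CB^{-p-2}$, and so do the denominators. For ratios in general,
$$\Big\|\frac{A}{f}-\frac{A'}{f'}\Big\|\le\frac{\|A-A'\|+\|A'/f'\|\,|f-f'|}{f}. \tag{A.10}$$
Since $S_Um$ is bounded by $\sup\|g\|$, (A.9) gives $\|S_Vm-S_Um\|\le CB^{-2}$ on $\mathcal X$. Now $S_Um$ is a Borel function of $U$, so (A.7) applies to it. As $B^{-2}=o(N^{-1})$, we obtain for $q<d$ and large $B$,
$$E|L\{m(X)-S_Vm(X)\}|^2\ge c\,\nu(B)^{-\min(q,2)}. \tag{A.11}$$
This proves Theorem 4. ∎

**Theorem 5.** Let $\Pi$ denote either conditional expectation given $U(X)$ or the smoother $S_V$. Put $e_m=m-\Pi m$ and $e_a=a-\Pi a$. Conditioning on $X$ shows that the estimating function is $\Psi=E(e_m\otimes e_a)$. Hence
$$\|\Psi\|_{\rm HS}\le(E\|e_m\|^2\,E\|e_a\|^2)^{1/2}.$$
For $q<d$, the indices constructed above serve all Lipschitz functions at once, which proves the upper bounds.

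Conversely, $e_m=\Gamma e_a$, so
$$E|Le_m|^2=\operatorname{tr}(L\Psi\Gamma^*L^*)\le(q+1)\|L\|^2\|\Gamma\|\,\|\Psi\|_{\rm op}.$$
The lower bounds follow from (A.7) and (A.11). ∎

### A.7. Proof of Theorem 6

Write $\mathbb P_n$ and $P$ for sample and population means, and put $B=B_n$ and $\tilde g=(g,1)$. Partition $\mathcal X$ into cubes $Q$ of side $\delta\asymp n^{-1/(p+2)}$, and let
$$\epsilon_n=\delta+\sum_Q\|(\mathbb P_n-P)1_Q\tilde g\|.$$
By the Cauchy–Schwarz inequality, $E\epsilon_n\le\delta+C\delta^{-p/2}n^{-1/2}\le Cn^{-1/(p+2)}$.

Let $F$ be a function on $\mathcal X$ whose supremum norm and Lipschitz constant are at most $A$. Replacing $F$ by a constant on each cube gives
$$\|(\mathbb P_n-P)F\tilde g\|\le CA\epsilon_n. \tag{A.12}$$
This holds for scalar $F$. It also holds for $F$ with values in $\mathcal G\oplus\mathbb R$, with the product read as an inner product.

First apply (A.12) to $F=K(V(x)-V(\cdot))$, for which $A=CB$. By (A.9) and (A.10),
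$$\max_i\|\widehat S_V(X_i)-S_Vm(X_i)\|\le CB^{p+1}\epsilon_n$$
for all $V\in\mathcal V_q(B)$. The same two inequalities show that $S_Vm$ is $CB^{p+1}$-Lipschitz.

Next apply (A.12) to $F=(-2S_Vm,\|S_Vm\|^2)$. For this choice,
$$\|g-S_Vm\|^2=\|g\|^2+\langle F,\tilde g\rangle,\qquad P\langle F,\tilde g\rangle=P\|m-S_Vm\|^2-P\|m\|^2.$$
Both error bounds are uniform in $V$. Taking infima gives
$$\widehat L_q=\mathbb P_n\|g\|^2-P\|m\|^2+D_q^R(B)+O(B^{p+1}\epsilon_n).$$
By the condition on $\kappa$, the remainder is $O_p(n^{-c})$. This is $o_p(\nu_n^{-2s})$, since $\nu_n=O(\log n)$. Theorem 4 gives $D_p^R(B)=O(\nu_n^{-2s})$, because $p\ge d$. Therefore
$$\widehat L_q-\widehat L_p=D_q^R(B_n)+O_p(\nu_n^{-2s}),\qquad q=1,\dots,p.$$
Comparing $\tau_n$ with the three rates of Theorem 4 proves (i), (ii) and (iii). ∎
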